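# Topological Limits of Constrained Diffusers for Safe Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion planner can be made safe by running constrained Langevin dynamics on whole trajectories. Existing convergence results do not say how the cost grows with the planning horizon $T$ once there are obstacles. This paper determines that growth for Markov experts and all smooth connected safe sets in two and three dimensions. The relaxation time of the continuous-time projected sampler is $\Theta(1)$, $\Theta(T^2)$ or $e^{\Omega(T)}$, according as the fundamental group of the safe set is trivial, nontrivial abelian or nonabelian. In the plane, these cases are no obstacle, one obstacle, and two or more. The exponential bound also covers discrete control barrier functions, every noise level, and every exact sampler that moves locally through safe plans. For some experts it survives every annealing schedule. In contrast, a primal-dual sampler with a capped penalty reaches the same safe distribution with polynomially many score evaluations, whatever the topology.

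## 1 Introduction

Diffusion planners generate a trajectory by refining all of its waypoints together [1]. Constraints unknown at training time can be imposed during this refinement, through barrier conditions [2] or projections [3]. Zhang, Zhao, Papachristodoulou and Umenberger [4] gave this practice a precise target: the safe trajectory distribution closest to the expert in KL divergence. They proposed projected, primal-dual and augmented Lagrangian Langevin samplers for it, with discrete control barrier functions (DCBFs) linking consecutive states.

Their analysis is asymptotic, and their experiments present the choice of method as a trade between exact safety and time per step. This leaves open how many steps are needed. A plan with $T$ waypoints lies in a nonconvex set whose dimension is proportional to $T$, and general bounds for such sets depend on a spectral gap that is left unestimated [5].

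In this work, we determine the horizon dependence of that gap. Within our model, the shapes of the obstacles and the behavior of the expert affect only constants. The growth class is decided by topology (Table 1).

**Table 1.** Relaxation time as a function of the horizon. The last column is for a fixed accuracy in total variation.

| Example of a safe set | Fundamental group | Projected | Capped penalty |
|---|---|---|---|
| Planar room with no free-standing obstacle; 3D room with floating balls | trivial | $\Theta(1)$ | $O(T^5)$ |
| One planar obstacle; one pillar | nontrivial abelian | $\Theta(T^2)$ | $O(T^5)$ |
| Two or more planar obstacles; two pillars; a knotted ring | nonabelian | $e^{\Omega(T)}$ | $O(T^5)$ |

The contributions are:

- We prove the trichotomy in Table 1, with matching upper and lower bounds in the first two cases. In dimensions two and three no other behavior occurs (Theorem 4.1).
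- We show that the exponential cost comes from keeping the iterates safe. Nonreversible updates do not remove it, and in the worst case neither does annealing (Theorem 4.2).
- We prove that the discrete-time primal-dual update, with the cost of each violation capped, samples the safe distribution in $\mathrm{poly}(T/\varepsilon)$ steps. No convexity or functional inequality is assumed (Theorem 5.1).

## 2 Background

### 2.1 Langevin Dynamics and Relaxation Time

**Reflected Langevin dynamics** for a density $\mu$ on an open set $\Omega$ is $dX=\nabla\log\mu(X)\,dt+\sqrt2\,dB$ with reflection at the boundary. It is the continuous-time form of projected Langevin sampling [5, 6]. We define it as the Markov semigroup of the Dirichlet form $\mathcal E(f)=\mathbb E_\mu|\nabla f|^2$ on $H^1(\Omega)$.

**The relaxation time** is the inverse spectral gap,
$$t_{\rm rel}(\mu)=\sup_f \frac{\mathrm{Var}_\mu f}{\mathcal E(f)} .$$
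The $\chi^2$ divergence from $\mu$ decays as $e^{-2t/t_{\rm rel}}$, and no faster rate holds for all initial laws.

### 2.2 Constrained Sampling and Barrier Functions

Following [4], the goal is to minimize $\mathrm{KL}(q\|p)$ over laws $q$ that violate the constraints with probability zero. If $\Omega$ is the feasible set, the minimizer is $p(\cdot\mid\Omega)$. A DCBF [7] with barrier $h$ and rate $\alpha\in(0,1]$ is the constraint $h(x^{\tau})\ge(1-\alpha)h(x^{\tau-1})$.

### 2.3 Fundamental Groups of Safe Sets

The fundamental group $\Gamma$ of a safe set consists of its loops up to deformation. A group is **large** if a subgroup of finite index maps onto the free group $F_2$ on two generators.

**Proposition 2.1.** *The fundamental group of a bounded, connected, smooth open set in $\mathbb R^2$ or $\mathbb R^3$ is trivial, $\mathbb Z$, $\mathbb Z^2$, or large.*

This follows from a theorem of Cooper, Long and Reid [8, 9]; see Appendix A.

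## 3 Problem Statement

**Workspace.** Let $d\ge2$. The safe set $D$ is open and connected, with smooth boundary and $\bar D\subset(0,1)^d$. We identify the unit cube with the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. The current state $x^0\in D$ is fixed, and a *plan* is $x=(x^1,\dots,x^T)\in\mathcal X^T$.

**Expert.** The pretrained model represents
$$p(x)\propto\prod_{\tau=1}^T k_\tau(x^{\tau-1},x^\tau),\qquad k_\tau\text{ smooth},\quad \kappa^{-1}\le k_\tau\le\kappa .$$
A smooth feedback policy with Gaussian noise is an example. The expert is *stationary* if all $k_\tau$ equal one function $k$. Adding $\mathcal N(0,\sigma^2I)$ noise to $x^1,\dots,x^T$ gives the law $p_\sigma$. Thus $p_0=p$, and $p_\infty$ is uniform.

**Safe steps.** A step must be executable without a collision between its endpoints. Let $F(y,u)$ be continuous on $\bar D\times\mathbb R^d$ and positively homogeneous of degree one in $u$, with $F(y,u)\ge|u|/v$. The *time* of a curve $\gamma$ in $\bar D$ is $\int F(\gamma,\dot\gamma)$. Let $\mathsf d(y,z)$ be the infimum of the times of curves from $y$ to $z$, and put
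$$E_F=\{(y,z)\in D\times D:\ \mathsf d(y,z)<1\}.$$
The basic example is the speed limit $F=|u|/v$. A step set $E$ is *admissible* if it is an open subset of $E_F$ containing $(y,y)$ for every $y\in D$. Throughout, steps are short compared with the obstacles.

**Assumption 3.1.** Every loop in $\bar D$ of Euclidean length at most $4v$ is contractible.

**Target.** For an admissible $E$, define
$$\Omega=\{x:(x^{\tau-1},x^\tau)\in E\text{ for all }\tau\},\qquad q=p(\cdot\mid\Omega),\qquad q_\sigma=p_\sigma(\cdot\mid\Omega).$$
The problem is to sample $q$ as $T$ grows with everything else fixed. Positive constants $c,C$ may depend on $D,F,E,x^0$ and $\kappa$, and in Section 5 also on $k$. They do not depend on $T$, $\sigma$ or the accuracy.

*Remark 1.* DCBFs enter in two ways. If $h$ is smooth and positive on $\bar D$, take
$$F(y,u)=\max\Big\{\frac{|u|}{v},\ \frac{-\nabla h(y)\cdot u}{a\,h(y)}\Big\},\qquad e^{-a}=1-\alpha\in(0,1).$$
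Then every step in $E_F$ satisfies the DCBF inequality. If instead $D=\{h>0\}$, then $E_F\cap\{h(z)>(1-\alpha)h(y)\}$ is admissible for any $F$.

## 4 Projected Sampling

### 4.1 The Trichotomy

**Theorem 4.1.** *Let the expert be stationary and $E=E_F$. For all large $T$:*

1. *If $\Gamma$ is trivial, then $c\le t_{\rm rel}(q)\le C$.*
2. *If $\Gamma$ is infinite and abelian, then $cT^2\le t_{\rm rel}(q)\le CT^2$.*
3. *If $\Gamma$ is large, then $e^{cT}\le t_{\rm rel}(q)<\infty$.*

*For $d=2,3$, exactly one of these cases applies. The lower bounds in 2 and 3 also hold for $q_\sigma$, for every expert, every admissible $E$ and every $\sigma\in[0,\infty]$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

The mechanism is as follows. A safe plan can change its route only at its free end. If $\Gamma$ is trivial, there is no route to change. If $\Gamma$ is abelian, an unwanted loop commutes with the rest of the route, so it can slide to the free end at bounded size. If $\Gamma$ is free of rank at least two, an early turn can be changed only after all later turns are undone, and plans in that state are exponentially rare.

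### 4.2 Other Safe Samplers and Annealing

**Definition 4.1.** A *safe move* for a law $\mu$ on $\Omega$ is either of the following:

- a Markov kernel that preserves $\mu$ and displaces each waypoint along a curve in $\bar D$ of length at most $v$;
- reflected Langevin dynamics for $\mu$, run for time at most one.

The first kind need not be reversible and may update all waypoints at once. Sequences of moves are fixed in advance.

An *annealed safe sampler* starts from the constrained prior $q_\infty$ and uses noise levels $\sigma_1\ge\dots\ge\sigma_N\ge0$. Its $n$-th move is safe for the law proportional to $p_{\sigma_n}^r1_\Omega$, where $r\in\{1,2\}$ is fixed. The choice $r=1$ includes annealed Langevin dynamics. The choice $r=2$ includes the reflected variance-exploding reverse SDE, with the noise level held fixed during each move.

**Theorem 4.2.** *Let $\Gamma$ be large and $E$ admissible.*

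1. *For every expert and all large $T$, some initial law bounded by $5q$ remains at total variation distance at least $2/5$ from $q$ after any $N\le e^{cT}$ safe moves for $q$.*
2. *There is a finite family of experts, with $k_\tau$ independent of $T$, with the following property. For each large $T$, one of them forces every annealed safe sampler with $N\le e^{cT}$ moves to have error at least $1/2$ in total variation.*

The proof is in Appendix B. In part 2, the expert makes one maneuver at the start and has no preference afterwards. The sampler keeps the first turn of its initial random plan, whatever that maneuver is.

## 5 Primal-Dual Sampling

The obstruction disappears if the iterates may pass through obstacles at a bounded price. For $w>0$, let $E^w$ be the set of points of $E$ within distance $w$ of its complement. Call an admissible $E$ *regular* if, for some $\gamma_0>0$, both $E^w$ and its section at $x^0$ have volume $O(w^{\gamma_0})$. Every $E_F$ is regular, and so is the second set in Remark 1 when $h$ is a polynomial (Lemma D.1).

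Mollifying an indicator gives a smooth $\phi:\mathcal X^2\to[0,1]$ that equals $1$ off $E$ and $0$ on $E\setminus E^w$. Its first two derivatives are $O(w^{-2})$. Define
$$G(x)=\sum_{\tau=1}^T\phi(x^{\tau-1},x^\tau),\qquad \nu_\lambda\propto p\,e^{-\lambda G}.$$
We apply the primal-dual update of [4, 10] to the constraint $\mathbb E\,G\le0$. Start from $X_0\sim p$ and $\lambda_0=0$, and with independent standard Gaussians $z_n$ iterate
$$X_{n+1}=X_n+\beta\big(\nabla\log p(X_n)-\lambda_n\nabla G(X_n)\big)+\sqrt{2\beta}\,z_n,\tag{1}$$
$$\lambda_{n+1}=\lambda_n+\eta\,\mathbb E\,G(X_n).\tag{2}$$
Stop as soon as $\mathbb E\,G(X_n)\le\varepsilon$.

**Theorem 5.1.** *Let the expert be stationary, $E$ regular and $0<\varepsilon<1/2$. For any $\Gamma$:*

1. *There are $w,\lambda$ with $\mathrm{TV}(\nu_\lambda,q)\le\varepsilon$ and $t_{\rm rel}(\nu_\lambda)\le CT^5\varepsilon^{-4}$.*
2. *There are $w,\beta,\eta$, each inverse polynomial in $T/\varepsilon$, for which (1)–(2) stops within $\mathrm{poly}(T/\varepsilon)$ steps. Its output is within $3\varepsilon$ of $q$ in total variation.*

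The proof is in Appendix D. Each step uses one score evaluation and no projection. Restarting whenever the output is unsafe gives plans that are always safe, with error $O(\varepsilon)$. Exact expectations are not essential, since the proof also covers the schedule $\lambda_n=n\eta\varepsilon$ stopped at a preset value of order $\log(T/\varepsilon)$.

## 6 Related Work

**Safe Diffusion Planning.** The methods of [2, 3, 4] enforce constraints during sampling but give no mixing bounds in the horizon. Steering an arbitrary diffusion model is computationally hard in the worst case [11, 12]. The obstruction here is different: it occurs for simple experts, and Theorem 5.1 shows that the target itself is tractable.

**Constrained Sampling.** Projected Langevin sampling is polynomial for log-concave targets on convex bodies [6]. Ni, Wang, Wang and Zhu [5] treat smooth nonconvex domains in terms of the Neumann spectral gap, and their dimension-explicit bounds require a star-shaped domain and drift conditions. Primal-dual rates in [10] assume convexity or a log-Sobolev inequality. These results do not determine the gap for trajectories among obstacles.

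**Constrained Chains.** The mechanism behind the exponential bound is known in polymer physics as arm retraction [13]. Han, Chen and Lake [14] and Wang et al. [15] proved exponential bottlenecks of this kind for constrained spin chains under the uniform measure, including chains built from hyperbolic groups. Appendix B adapts that idea to continuous plans, nonuniform experts, barrier constraints and annealing.

Dyer, Goldberg and Jerrum [16] showed that colorings of a path of length $n$ mix in $\Theta(n^3\log n)$ updates with three colors and $\Theta(n\log n)$ with more. These are discrete analogues of our cases 2 and 1. For general symmetric constraints with both ends free, they prove $O(n^5)$. We know of no earlier classification with sharp upper bounds for all geometries and kernels.

**Proof Techniques.** We use the martingale method for spectral gaps [17], the idea of a mobile cluster from kinetically constrained models [18], and the cut-width form of canonical paths [19].

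## 7 Conclusions

For planning in two or three dimensions, the fundamental group of the safe set decides whether projected Langevin dynamics relaxes in constant, quadratic or at least exponential time. Two obstacles already give an exponential separation from primal-dual sampling with a capped penalty.

The results assume a Markov expert, exact scores, static obstacles and a free final state, and the constants depend on the geometry. Theorem 4.1 concerns continuous time and does not bound discretization error. We make no claim about uncapped hinge or quadratic penalties.

## Appendix A: Preliminary Facts

**Proof of Proposition 2.1.** A planar domain with $j$ holes has a free fundamental group of rank $j$.

For $d=3$ we use the following theorem [8, 9]. A compact orientable irreducible 3-manifold with nonempty boundary either has large fundamental group or is an interval bundle over a surface of nonnegative Euler characteristic.

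Fill the boundary spheres of $\bar D$ with balls and take the prime decomposition. Then $\Gamma$ is the free product of the groups of the summands. By Alexander's theorem each summand embeds in $S^3$. It is therefore $S^3$, or irreducible with nonempty boundary. The projective plane and the Klein bottle do not embed in $S^3$, so each factor is trivial, $\mathbb Z$, $\mathbb Z^2$ or large. A free product with a large factor is large, and one with two infinite abelian factors maps onto $F_2$. ∎

**Pushing inward.** Let $\mathbf n$ be three times the gradient of the distance to $\partial D$, smoothly cut off away from the boundary. It is Lipschitz, and for some $s_0>0$,
$$y+s(\mathbf n(y)+\zeta)\in D\qquad(y\in\bar D,\ |\zeta|\le1,\ 0<s\le s_0).\tag{3}$$
The segment from $y$ to this point takes time at most $Cs$ in either direction.

**The transfer operator.** For a stationary expert and admissible $E$, let $K$ be the operator on $L^2(D)$ with kernel $k1_E$. It is compact. It is also irreducible, since $D$ is connected and $E$ is a neighborhood of the diagonal. By Jentzsch's theorem [20], such a nonnegative kernel has an eigenvalue $\rho>0$ with an almost everywhere positive eigenfunction. The version $\psi=K\psi/\rho$ is bounded and positive on all of $D$. We claim
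$$c\,\psi(y)\rho^n\le K^n1(y)\le C\rho^n\qquad(y\in D,\ n\ge0).\tag{4}$$
The lower bound follows from $1\ge c\psi$. For the upper bound, choose $\delta$ with $\kappa\,\mathrm{vol}\{\psi<\delta\}\le\rho/2$. Then $K1\le\rho\psi/\delta+\rho/2$, and induction gives $K^n1\le\rho^n(2\psi/\delta+1)$.

## Appendix B: Lower Bounds

Here the expert, the admissible set $E$ and $\sigma$ are arbitrary.

### B.1 Routes

Let $\tilde D$ be the universal cover of $\bar D$, with its Euclidean path metric $\tilde d$. Each safe step is traced by a curve of time less than one, hence of length less than $v$. Any two such curves are homotopic by Assumption 3.1. So, after fixing $\tilde x^0$, each $x\in\Omega$ has a well-defined lift $(\tilde x^\tau)$.

Suppose $x,x'\in\Omega$ and each $x^\tau$ is joined to $x'^\tau$ by a curve in $\bar D$ of length at most $v$. Apply Assumption 3.1 to the successive quadrilaterals. This shows that these curves lift to curves from $\tilde x^\tau$ to $\tilde x'^\tau$, so
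$$\tilde d(\tilde x^\tau,\tilde x'^\tau)\le v.\tag{5}$$
It also shows that, locally on $\Omega$, the point $\tilde x^\tau$ is an isometric function of $x^\tau$ alone.

Fix a finite-index subgroup $\Gamma_0$ and a surjection $\theta:\Gamma_0\to H$. Take $H=\mathbb Z$ if $\Gamma$ is infinite abelian and $H=F_2$ if it is large. Let $\Sigma$ consist of the standard generators of $H$ and their inverses.

Choose a bounded Borel fundamental domain $\Delta\subset\tilde D$ for $\Gamma_0$ containing a neighborhood of $\tilde x^0$. Define labels by $L(gy)=\theta(g)$ for $g\in\Gamma_0$ and $y\in\Delta$. The action is properly discontinuous, so points at bounded distance have labels at bounded word distance. The *route* of a plan is $W=L(\tilde x^T)$.

### B.2 Independent Blocks

Realize $q_\sigma$ by drawing a clean plan from $p$, adding noise to get $x$, and conditioning on $x\in\Omega$. Let $\hat x^\tau$ be the image of $\tilde x^\tau$ in $\Gamma_0\backslash\tilde D$. Given $m$ and $1\le j\le m$, the *skeleton* $\mathcal S_j$ records the clean waypoint and $\hat x^\tau$ at all times $\tau\equiv j\pmod m$.

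The skeleton cuts the plan into full blocks of $m$ steps and two end pieces. These pieces are conditionally independent, because the weight, the constraints and the conditioning all factor over them. The increment $\xi=L(\tilde x^s)^{-1}L(\tilde x^t)$ of a piece $[s,t]$ depends only on that piece and $\hat x^s$. The route $W$ is the ordered product of the increments.

**Lemma B.1.** *There are constants $m$ and $\delta>0$ such that the following holds for $T\ge8m$. There are $\mathcal S_j$-measurable events $\mathcal G_j$, $1\le j\le m$, whose union has probability at least $1-e^{-T}$. On $\mathcal G_j$, at least $T/(2m)$ full blocks satisfy $\Pr(\xi=s\mid\mathcal S_j)\ge\delta$ for all $s\in\Sigma$.*

*Proof.* The noise kernel integrates to one, so the unnormalized density of $p_\sigma$ lies in $[\kappa^{-T},\kappa^T]$. Take a ball $B\ni x^0$ with $B\times B\subset E$. For compact $Q\subset D$, the probability that more than $T/8$ waypoints lie outside $Q$ is at most
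$$\big(2\kappa^2/\mathrm{vol}\,B\big)^T\,\mathrm{vol}(D\setminus Q)^{T/8}.$$
Fix $Q$ so that this is at most $e^{-T}$.

Pick $g_s\in\Gamma_0$ with $\theta(g_s)=s$. For $y,y'\in\Delta$ above $Q$, the points $y$ and $g_sy'$ lie in a fixed compact subset of the interior of $\tilde D$. They can be joined by curves of bounded length inside a larger such compact set. Near the projection of that set, $E$ contains all sufficiently short steps.

Fix $m$ large, subdivide these curves into $m$ equal parts, and perturb the interior points. We find that the safe $m$-step chains lifting from $y$ to $g_sy'$ have volume at least $c$.

After integrating out the clean interior waypoints, the unnormalized density of a full block lies in $[\kappa^{-m},\kappa^m]$ on its support. So a block with both endpoints in $Q$ has the stated property with $\delta=c\kappa^{-2m}$.

Let $\mathcal G_j$ be the event that there are at least $T/(2m)$ such blocks. If at most $T/8$ waypoints lie outside $Q$, some skeleton contains at most $T/(8m)$ of them. It then has at least $T/m-2-T/(4m)\ge T/(2m)$ such blocks. ∎

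### B.3 The Lower Bound in Theorem 4.1(2)

Take a compactly supported Lipschitz function $\chi\ge0$ on $\tilde D$ that equals one on $\Delta$, and set
$$u(y)=\frac{\sum_{g\in\Gamma_0}\theta(g)\chi(g^{-1}y)}{\sum_{g\in\Gamma_0}\chi(g^{-1}y)}.$$
Then $u(gy)=u(y)+\theta(g)$. Hence $u$ is globally Lipschitz and $u-L$ is $\Gamma_0$-invariant.

The function $f(x)=\sum_\tau u(\tilde x^\tau)$ has $\mathcal E(f)\le CT$. Up to an additive constant,
$$f=\sum_\tau(T-\tau+1)\big(u(\tilde x^\tau)-u(\tilde x^{\tau-1})\big).$$
Given $\mathcal S_j$, the pieces contribute independently to this sum. A block ending at time $t$ contributes $(T-t)\xi+O(1)$ plus a function of the skeleton.

Choose $j$ with $\Pr(\mathcal G_j)\ge1/(2m)$. On $\mathcal G_j$, at least $T/(4m)-1$ of the blocks in Lemma B.1 end by time $3T/4$. Each contributes conditional variance at least $cT^2$. Thus $\mathrm{Var}f\ge cT^3$ and $t_{\rm rel}(q_\sigma)\ge cT^2$. ∎

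### B.4 The Lower Bound in Theorem 4.1(3)

By Kesten's theorem [21], convolution with the uniform law on $\Sigma$ has norm $\sqrt3/2$ on $\ell^2(F_2)$. Each block in Lemma B.1 therefore gives a convolution operator of norm at most $1-4\delta(1-\sqrt3/2)$. Every other piece gives norm at most one. Multiplying these bounds on $\mathcal G_j$ and summing over $j$ yields
$$\sup_{g\in F_2}q_\sigma(W=g)\le Ce^{-cT}.\tag{6}$$

A *half-tree* $\mathcal H$ is one of the two components left by deleting an edge of the Cayley tree of $F_2$. Put
$$S=\{W\in\mathcal H\},\qquad f(x)=\min\{1,\tilde d(\tilde x^T,L^{-1}\mathcal H)\}.$$
Let $\mathcal B$ be the event that $W$ is within distance $A$ of the deleted edge. Choose the constant $A$ so that, off $\mathcal B$, all points within distance $\max(2,v)$ of $\tilde x^T$ have labels on the same side as $W$.

Then $|\nabla f|\le1$ everywhere. Off $\mathcal B$, the function $f$ is locally constant and equals $1-1_S$. By (6), $q_\sigma(\mathcal B)\le Ce^{-cT}$.

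The law of $W$ has a median vertex, each of whose four branches has mass at most $1/2$. By (6), for large $T$ one branch satisfies
$$1/5\le q_\sigma(S)\le1/2.\tag{7}$$
For this branch, $\mathrm{Var}f\ge c$ and $\mathcal E(f)\le Ce^{-cT}$. ∎

### B.5 Proof of Theorem 4.2

**Lemma B.2.** *Let $\mu_0=q_\sigma,\mu_1,\dots,\mu_N$ be positive densities on $\Omega$, and let $V=\sum_n\mathrm{osc}\,\log(\mu_n/\mu_{n-1})$, where $\mathrm{osc}=\sup-\inf$. Suppose $X_0$ has law at most $M\mu_0$, and $X_n$ is obtained by a safe move for $\mu_n$. Then for every half-tree,*
$$\Pr\big(1_S(X_N)\ne1_S(X_0)\big)\le CMNe^{2V-cT}.$$

*Proof.* First let $X\sim\mu_n$, and let $X'$ be the result of the move. By (5), a move of the first kind changes $1_S$ only if $X\in\mathcal B$. For the second kind, the spectral theorem gives
$$\mathbb E|f(X')-f(X)|^2\le2\,\mathbb E_{\mu_n}|\nabla f|^2\le2\mu_n(\mathcal B).$$
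If $1_S$ changes and neither point is in $\mathcal B$, then $|f(X')-f(X)|=1$. In both cases, $1_S$ changes with probability at most $4\mu_n(\mathcal B)$.

By invariance and induction, the law of $X_{n-1}$ is at most $Me^V\mu_n$. Also $\mu_n\le e^V\mu_0$. Sum over $n$. ∎

**Part 1.** Take $S$ from (7) and start from $q(\cdot\mid S)$. Apply Lemma B.2 with $M=5$ and $V=0$. After decreasing $c$, the output lies in $S$ with probability $1-o(1)$, whereas $q(S)\le1/2$.

**Part 2.** For each of the 36 reduced words $g$ of length three, choose a safe chain from $x^0$ to $x^0$ whose lift ends at $\bar g\tilde x^0$, where $\bar g\in\Gamma_0$ and $\theta(\bar g)=g$. Repeat points so that all chains have the same number $n$ of steps. Thicken each chain to a product $U_g$ of small balls consisting of safe chains. Use the same last ball for all $g$, small enough that its lift near $\tilde x^0$ lies in $\Delta$.

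Under $q_\infty$ conditioned on $(x^1,\dots,x^n)\in U_g$, we have $W=gW'$, where the law of $W'$ does not depend on $g$. The word $gW'$ has the same first letter as $g$ unless $W'$ begins with $g^{-1}$.

Choose a letter $s$ such that $S=\{W\text{ begins with }s\}$ has $q_\infty(S)\le1/4$. Nine of the words $g$ begin with $s$, and the events that $W'$ begins with $g^{-1}$ are disjoint. So $q_\infty(S\mid U_g)\ge8/9$ for one of them.

For each $g$, define an expert by $k_\tau(y,z)=b_\tau(z)$ for $\tau\le n$ and $k_\tau=1$ afterwards. Here the $b_\tau$ are smooth positive $L^1$ approximations of the indicators of the balls. By (4) for the kernel $1_E$, its safe law is within $C\|\prod b_\tau-1_{U_g}\|_1$ of $q_\infty(\cdot\mid U_g)$, uniformly in $T$. We can therefore fix all 36 experts so that the one selected above has $q(S)\ge0.85$.

Apply Lemma B.2 with $\mu_0=q_\infty$ and $M=1$. Let $b_{\tau,t}$ be the heat flow of $b_\tau$ on the torus. Every monotone schedule satisfies
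$$V\le4\sum_{\tau\le n}\int_0^\infty\frac{\|\partial_tb_{\tau,t}\|_\infty}{\min b_\tau}\,dt\le C.$$
So the output lies in $S$ with probability at most $1/4+o(1)$. ∎

## Appendix C: Upper Bounds in Theorem 4.1

Here the expert is stationary and $E=E_F$. By density, it suffices to consider smooth $f\in H^1(\Omega)$.

A *window* is an interval $J=[i,j]\subset[1,T]$, and it is *terminal* if $j=T$. For other windows, the *time across* $J$ is $\sum_{\tau=i}^{j+1}\mathsf d(x^{\tau-1},x^\tau)$. The *class across* $J$ is the homotopy class of the traced curve from $x^{i-1}$ to $x^{j+1}$.

Write $\mathcal E_J=\mathbb E_q|\nabla_Jf|^2$. A random plan, possibly restricted to an event, is *dominated* if its law is at most $Cq$.

### C.1 Local Constructions

**Lemma C.1.** *Let $n\ge2\ell$, and let $\gamma$ be a curve in $\bar D$ of time at most $\ell$ from $a\in D$ to $b\in D$. Consider the $z\in D^n$ for which $(a,z,b)$ is safe, has total time at most $\ell+1$ and has the class of $\gamma$. Their volume is at least $c(n,\ell)>0$.*

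*Proof.* Cut $\gamma$ into $n+1$ arcs of equal time, each at most $1/2$. Move the cut points by (3), with a small fixed $s$ and arbitrary $\zeta$. ∎

Put $\ell_0=2+\sup\mathsf d$ and $m_0=\lceil2\ell_0\rceil$. For fixed $n\ge m_0$, a *random connector* from $a$ to $b$ is uniform among the $z\in D^n$ for which $(a,z,b)$ is safe with total time at most $\ell_0$. By Lemma C.1, its density is bounded uniformly in $a,b$.

The lemma also gives $K^{m_0+1}(a,b)\ge c$, hence $\psi\ge c$. With (4), we obtain, uniformly on $D$,
$$K^n1\asymp\rho^n\quad(n\ge0),\qquad K^n(a,b)\asymp\rho^n\quad(n>m_0).\tag{8}$$
In particular, $x^T$ has bounded density under $q$. Using one of its coordinates as a test function gives $t_{\rm rel}(q)\ge c$.

**Lemma C.2.** *For each $\ell$ there is $n(\ell)$ with the following property. Let $X,X'$ be dominated and agree outside $J$. Assume that either $J$ is terminal, or $|J|\ge n(\ell)$ and both plans have time at most $\ell$ and the same class across $J$. Then*
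$$\mathbb E|f(X)-f(X')|^2\le C\,\mathcal E_J .$$
*The constant may depend on $|J|$, $\ell$ and the domination constants.*

*Proof.* Fix values $x,x'$. Write $n=|J|$ and $b(s)=\min(s,1,3-s)$. We first construct a $C$-Lipschitz path $z:[0,3]\to\bar D^n$ from $x_J$ to $x'_J$, along which every step involving $J$ has time at most $1-b(s)/2$.

*Nonterminal windows.* Trace $x$ across $J$ by a curve $\gamma:[0,1]\to\bar D$ of time at most $\ell+1$, using time less than one for each step. Parametrize it proportionally to time, so that the waypoints are $\gamma(t_i)$. For $s\in[0,1]$ set
$$z_i(s)=\gamma\Big((1-s)t_i+\frac{s\,i}{n+1}\Big).$$
If $n\ge2\ell+2$, each step has time at most $1-s/2$. On $[2,3]$, do the same in reverse with the curve $\gamma'$ of $x'$.

On $[1,2]$, evaluate an $M$-Lipschitz homotopy from $\gamma$ to $\gamma'$, with fixed endpoints, at the parameters $i/(n+1)$. The steps have time at most $1/2$ once $n\ge CM$.

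To see that $M$ can depend only on $\ell$, let $\Pi$ be a Lipschitz retraction of a neighborhood of $\bar D$ onto $\bar D$. Suppose $\Phi$ is a Lipschitz homotopy for $(\gamma,\gamma')$. Then
$$\Pi\big(\Phi(s,t)+(1-s)(\gamma_1-\gamma)(t)+s(\gamma'_1-\gamma')(t)\big)$$
is one for every uniformly nearby pair $(\gamma_1,\gamma_1')$ with common endpoints. Hence, among pairs of $v(\ell+1)$-Lipschitz curves with common endpoints, the least $M$ is locally bounded on homotopic pairs. Being homotopic is a locally constant property, so these pairs form a compact set by Arzelà–Ascoli. Thus $M$ is bounded.

*Terminal windows.* Trace $x$ from the waypoint before $J$ to $x^T$, and take $z_i(s)=\gamma((1-s)t_i)$ on $[0,1]$. This retracts all of $J$ to that waypoint, with step times at most $1-s$. Stay there on $[1,2]$, and expand to $x'$ on $[2,3]$.

*Averaging.* Take independent $\zeta_i$ uniform in the unit ball, and set
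$$y_i(s)=z_i(s)+c_0\,b(s)\big(\mathbf n(z_i(s))+\zeta_i\big).$$
For a small constant $c_0$, (3) shows that this is a $C$-Lipschitz path of safe plans from $x$ to $x'$.

For $s\le3/2$, the point $y(s)$ has density at most $Cs^{-nd}$ and lies within $Cs$ of $x_J$. The symmetric statement holds at the other end. Integrating $|\nabla_Jf|$ along the path and averaging over $\zeta$ gives
$$|f(x)-f(x')|\le C\big(R(x)+R(x')\big),\qquad R(x)=\int\frac{(1_\Omega|\nabla_Jf|)(u,x_{J^c})}{|u-x_J|^{nd-1}}\,du .$$
The kernel is integrable on bounded sets. For fixed $x_{J^c}$, the density $q$ varies by a bounded factor over safe values of $x_J$. Young's convolution inequality gives $\mathbb E_qR^2\le C\mathcal E_J$, and domination finishes the proof. ∎

Taking $J=[1,T]$ and two independent samples of $q$ shows that $t_{\rm rel}(q)<\infty$ for every $T$.

### C.2 Reduction to Windows with Slack

Fix $m\ge m_0$ and let $T>m$. Put $J_i=[i,i+m]$ for $1\le i\le T-m$. For $i<T-m$, let $A_i$ be the event that the time across $J_i$ is at most $\ell_0+1$. Let $A_{T-m}=\Omega$. Define
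$$V_i=\inf_g\mathbb E_q\big[1_{A_i}|f-g|^2\big],$$
where $g$ ranges over functions of the waypoints outside $J_i$. If two dominated plans lie in $A_i$ and agree outside $J_i$, then
$$\mathbb E|f(X)-f(X')|^2\le CV_i.\tag{9}$$

**Lemma C.3.** *For every $\Gamma$, $\mathrm{Var}_qf\le C(m)\sum_iV_i$.*

*Proof.* Let $\mathcal F_j$ be generated by $x^1,\dots,x^j$, and let $M_j=\mathbb E[f\mid\mathcal F_j]$. Then
$$\mathrm{Var}f\le V_{T-m}+\sum_{j\le T-m}\|M_j-M_{j-1}\|_2^2 .\tag{10}$$
Choose a ball $B\subset D$ with $\mathsf d\le1/(m+1)$ on $B\times B$. Let $P_t$ be the event that $x^{t-m-1},\dots,x^t$ all lie in $B$, and put $P_{T+1}=\Omega$. Note that $P_t\subset A_{t-m-1}$.

*Step 1: sweeping an interval.* Let $j+m+1\le t\le T+1$ and $I=[j,t-1]$. We claim that some function $g$ of $x_{I^c}$ satisfies
$$\mathbb E\big[1_{P_t}|f-g|^2\big]\le C(t-j)\sum_{i=j}^{t-m-1}V_i .\tag{11}$$
Let $y$ be a conditionally independent copy of $x$ given $x_{I^c}$. For $j-1\le i\le t-m-2$, define
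$$Y_i=(x^{\le i},Z_i,y^{>i+m}),$$
where $Z_i$ is a random connector with $m$ points. Put $Y_{t-m-1}=x$.

To check domination, write $a=x^{j-1}$ and $b=x^t$. When $t=T+1$, treat $b$ as a dummy state with $K(\cdot,b)=1$. Given $x_{I^c}$, the density of $Y_i$ is at most $C$ times the product of its $K$-factors involving $I$, times
$$\frac{K^{t-i}(x^i,b)\,K^{i+m+2-j}(a,y^{i+m+1})}{K^{t-j+1}(a,b)^2}\le\frac{C}{K^{t-j+1}(a,b)}.$$
The inequality follows from (8), since all exponents exceed $m_0$. So $Y_i$ is dominated.

On $P_t$, the plans $Y_i$ and $Y_{i-1}$ lie in $A_i$ and agree outside $J_i$. Moreover, $g=\mathbb E[f(Y_{j-1})\mid x]$ depends only on $x_{I^c}$. Jensen's inequality, Cauchy–Schwarz and (9) give (11).

*Step 2: coupling the futures.* Fix $j\le T-m$. Construct $x,x'\sim q$ that agree before time $j$ and whose $j$-th waypoints are conditionally independent. Extend both in rounds of $2m+2$ steps.

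By (8), whatever the past, the last $m+2$ waypoints of a round have conditional density at least $c$ on $B^{m+2}$. So each round can be coupled to succeed with a fixed positive probability, where success means that these waypoints coincide and lie in $B$. After a success, let the two plans move together. Let $\tau_*$ be the end of the first successful round, or $T+1$ if there is none. Then
$$\Pr(\tau_*=t\mid\mathcal F_j)\le Ce^{-c(t-j)},\qquad M_j-M_{j-1}=\mathbb E[f(x)-f(x')\mid\mathcal F_j].$$

On $\{\tau_*=t\}$, both plans lie in $P_t$ and agree outside $[j,t-1]$. Thus $\mathbb E[1_{\tau_*=t}|f(x)-f(x')|^2]$ is at most four times the left side of (11). Conditional Cauchy–Schwarz gives
$$\|M_j-M_{j-1}\|_2\le C\sum_{t=j+m+1}^{T+1}e^{-c(t-j)}\Big((t-j)\sum_{i=j}^{t-m-1}V_i\Big)^{1/2}.$$
Squaring and decreasing $c$ gives $\|M_j-M_{j-1}\|_2^2\le C\sum_{i\ge j}e^{-c(i-j)}V_i$. Substitute this into (10). ∎

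### C.3 Trivial Fundamental Group

Take $m\ge\max\{m_0,n(\ell_0+1)\}$. On $A_i$, resample the waypoints in $J_i$ conditionally on the others and on $A_i$. The two plans are dominated and have the same class. Lemma C.2 gives $V_i\le C\mathcal E_{J_i}$.

Each waypoint lies in at most $m+1$ windows, so Lemma C.3 gives $\mathrm{Var}f\le C\mathcal E(f)$. ∎

### C.4 Abelian Fundamental Group

The terminal window satisfies $V_{T-m}\le C\mathcal E(f)$ as above. By Lemma C.3, it suffices to prove $V_i\le CT\mathcal E(f)$ for $i<T-m$, with $m$ a suitable constant.

Put $n=m+1-m_0$ and $N=T-n$. Replace the $m+1$ waypoints of $x$ in $J_i$ by a random connector with $m_0$ points. This gives a shorter safe plan $\omega=(\omega^1,\dots,\omega^N)$.

On $A_i$, the old and new curves across the window differ by a loop of bounded length. Since $\Gamma$ is abelian, this loop defines an element $g\in\Gamma$ that does not depend on a base point. Hence there is a constant $\ell_1$, independent of $m$, with the following property. For every safe step, some curve of time at most $\ell_1-1$ has the class of that step plus $g$.

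Fix $m$ so that $n\ge\max\{2\ell_1,n(\ell_0+\ell_1)\}$, and let $j_0=i+m_0-1$. On $A_i$, for $j_0\le j<N$, form a plan $Y_j$ by inserting $n$ waypoints between $\omega^j$ and $\omega^{j+1}$. Choose them uniformly among safe chains of total time at most $\ell_1$ whose class is that of the replaced step plus $g$. Form $Y_N$ by appending to $\omega$ a uniform safe continuation with $n$ points. By Lemma C.1 and (8), all added waypoints have bounded conditional density.

The density of $\omega$ is at most $C\rho^{-T}\prod_\tau K(\omega^{\tau-1},\omega^\tau)$. Because the expert is stationary, an insertion changes this product by a bounded factor, wherever it is made. Thus all $Y_j$ are dominated with one constant.

Lemma C.2 now applies, on $A_i$, to each consecutive pair in $x,Y_{j_0},\dots,Y_N$:

- $x$ and $Y_{j_0}$ agree outside $J_i$. Across it, they have time at most $\ell_0+\ell_1$ and the same class, by the choice of $g$.
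- For $j\le N-2$, the plans $Y_j$ and $Y_{j+1}$ agree outside $[j+1,j+n+1]$. Across it, they have time at most $\ell_1+1$ and the same class, because $\Gamma$ is abelian.
- $Y_{N-1}$ and $Y_N$ agree outside the terminal window $[N,T]$.

There are at most $T+1$ pairs, and each waypoint lies in boundedly many of their windows. Finally, $\mathbb E[f(Y_N)\mid x]$ depends only on the waypoints outside $J_i$. By Jensen's inequality and Cauchy–Schwarz,
$$V_i\le\mathbb E\big[1_{A_i}|f(x)-f(Y_N)|^2\big]\le CT\,\mathcal E(f).$$
This completes the proof of Theorem 4.1. ∎

## Appendix D: Proof of Theorem 5.1

**Lemma D.1.** *$E_F$ is regular. So is the second set in Remark 1 when $h$ is a polynomial.*

*Proof.* If $(y,z)\in E_F^w$, then $y$ or $z$ is within $w$ of $\partial D$, or $\mathsf d(y,z)\ge1-Cw$. The first possibility contributes volume $O(w)$, also in the section at $x^0$.

For the second, fix $y$ and let $S=\{z\in D:1-Cw\le\mathsf d(y,z)<1\}$. Take $z\in S$ and $C'w\le r\le c$. Go back for time $r$ along a curve of time less than one from $y$ to $z$, and apply (3). This produces a ball of radius $cr$, within $Cr$ of $z$, on which $\mathsf d(y,\cdot)<1-r/2$. The ball misses $S$.

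Hence there is an integer $b$ such that every cube with side between $C''w$ and $c$, when cut into $b^d$ equal subcubes, has a subcube that misses $S$. Iterating over scales gives $\mathrm{vol}\,S\le Cw^{\gamma_0}$, uniformly in $y$.

The DCBF adds only the set where $|h(z)-(1-\alpha)h(y)|\le Cw$. For nonconstant polynomial $h$, this set and its section have volume bounded by a power of $w$. ∎

**Lemma D.2.** *We have $q(G>0)\le CTw^{\gamma_0}$, and for all $\lambda\ge0$,*
$$\mathrm{TV}(\nu_\lambda,q)\le\nu_\lambda(\Omega^c)+q(G>0).\tag{12}$$
*If $q(G>0)\le1/2$ and $e^\lambda\ge T$, then $\nu_\lambda(G>0)\le CT(e^{-\lambda}+w^{\gamma_0})$.*

*Proof.* By (4), under $q$ the waypoint $x^1$ and each later consecutive pair have bounded density. Regularity and a union bound give the first claim. Inequality (12) holds because $\nu_\lambda(\cdot\mid\Omega)\ge q$ on $\{G=0\}$.

Give each plan the weight $e^{-\lambda G}\prod k$. If $q(G>0)\le1/2$, the total weight is at least $K^T1(x^0)/2\ge c\rho^T$. It follows that $\nu_\lambda(\Omega\cap\{G>0\})\le2q(G>0)$.

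Now consider plans whose unsafe steps form a given set of size $s$, and integrate backward from time $T$. A run of $n$ safe steps contributes at most $C\rho^n$, by (4). An unsafe step contributes at most $\kappa e^{-\lambda}$. These plans therefore have weight at most $C\rho^T(Ce^{-\lambda})^s$. Summing over nonempty sets,
$$\nu_\lambda(\Omega^c)\le C\big((1+Ce^{-\lambda})^T-1\big)\le CTe^{-\lambda}.\qquad∎$$

**Lemma D.3.** *For all $w>0$ and $\lambda\ge0$, $t_{\rm rel}(\nu_\lambda)\le CTe^{4\lambda}$.*

*Proof.* Take independent $x,y\sim\nu_\lambda$, and change $x$ into $y$ one waypoint at a time. With $u=(y^{<\tau},x^{>\tau})$,
$$\mathrm{Var}f\le\frac T2\sum_\tau\mathbb E|f(u,x^\tau)-f(u,y^\tau)|^2.$$
Let $a_\tau$ be the density $\nu_\lambda$ with the at most two factors involving waypoint $\tau$ removed. Since $0\le\phi\le1$,
$$\nu_\lambda\le\kappa^2a_\tau,\qquad a_\tau\le\kappa^2e^{2\lambda}\nu_\lambda.$$
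With $u'=(x^{<\tau},y^{>\tau})$, we have $a_\tau(x)a_\tau(y)=a_\tau(u)a_\tau(u')$. The $\tau$-th term is thus at most
$$\kappa^4\int a_\tau(u')\,du'\int a_\tau(u)\iint|f(u,z)-f(u,z')|^2\,dz\,dz'\,du .$$
The Poincaré inequality on the torus bounds this by $Ce^{4\lambda}\,\mathbb E_{\nu_\lambda}|\nabla_\tau f|^2$. ∎

**Part 1.** Take $e^\lambda=CT/\varepsilon$ and $w^{\gamma_0}=c\varepsilon/T$ in Lemmas D.2 and D.3.

**Part 2.** Since $0\le G\le T$, Lemma D.2 gives $w$ and $\Lambda\ge1$, with $1/w$ and $e^\Lambda$ polynomial in $T/\varepsilon$, such that
$$q(G>0)\le\varepsilon,\qquad \mathbb E_{\nu_\lambda}G\le\varepsilon/2\quad\text{for }\lambda\ge\Lambda-1.$$
Let $P=CTe^{4\Lambda}\ge1$ be the bound of Lemma D.3. For $\beta\le1/2$ to be chosen, put
$$\delta=\frac{\varepsilon}{2T},\qquad\eta=\frac{\delta^2\beta}{2PT^2},\qquad N=\Big\lceil\frac{\Lambda}{\eta\varepsilon}\Big\rceil .$$
The multipliers are deterministic and nondecreasing, with increments at most $\eta T\le1$. We claim
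$$\mathrm{TV}(\mathrm{law}\,X_n,\nu_{\lambda_n})\le\delta\qquad\text{whenever }n\le N\text{ and }\lambda_n\le\Lambda.\tag{13}$$

Let $Y$ be the exact Langevin diffusion started from $p$ that uses multiplier $\lambda_n$ during $[n\beta,(n+1)\beta)$. Put $\chi_n=\chi^2(\mathrm{law}\,Y_{n\beta}\,\|\,\nu_{\lambda_n})$, so that $\chi_0=0$. Since $\nu_{\lambda_n}/\nu_{\lambda_{n+1}}\le e^{\eta T^2}$,
$$1+\chi_{n+1}\le e^{\eta T^2}\big(1+e^{-2\beta/P}\chi_n\big).$$
If $\chi_n\le\delta^2$, the right side is at most $e^{\eta T^2}(1-\eta T^2)(1+\delta^2)\le1+\delta^2$. By induction, the law of $Y_{n\beta}$ is within $\delta/2$ of $\nu_{\lambda_n}$.

The drift and its Lipschitz constant are bounded by polynomials in $T/\varepsilon$. So is the total time $N\beta$, and none of these bounds depends on $\beta$. Within one step, the interpolation of (1) has mean squared displacement at most $\beta\,\mathrm{poly}(T/\varepsilon)$. Girsanov's theorem therefore bounds the KL divergence of its path law from that of $Y$ by $\beta\,\mathrm{poly}(T/\varepsilon)$. By Pinsker's inequality, an inverse polynomial $\beta$ makes the total variation distance at most $\delta/2$. This proves (13), and makes $N$ polynomial.

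Until the algorithm stops, each increment exceeds $\eta\varepsilon$. So within $N$ steps it either stops or reaches $\lambda_n\in[\Lambda-1,\Lambda]$. In the latter case (13) gives $\mathbb E\,G(X_n)\le\varepsilon/2+T\delta=\varepsilon$, and it stops there.

At the stopping step, $\Pr(X_n\notin\Omega)\le\varepsilon$, because $G\ge1$ off $\Omega$. Combining (12) and (13),
$$\mathrm{TV}(\mathrm{law}\,X_n,q)\le\delta+(\varepsilon+\delta)+\varepsilon\le3\varepsilon .$$
The same argument applies to $\lambda_n=n\eta\varepsilon$, stopped when it first reaches $\Lambda-1$. ∎
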